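\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\One}[1]{\mathbf{1}\{#1\}}
\newcommand{\Cons}{\mathrm{Cons}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ch}{\widehat{C}}

\title{The minimax price of local $L^k$-coverage\\ with a single threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how tightly the $L^k$-coverage guarantee of Lee and Ren can be met. This guarantee bounds by $\alpha$ the $L^k$-norm of a randomly weighted miscoverage rate. Suppose that $k\ge2$ is an integer, that $\alpha\le1/2$, and that the weight functions have a known distribution, are bounded by $M$, and have a bounded average. From $n$ calibration points we construct a score threshold that satisfies the guarantee for every data distribution. For continuous scores and correctly normalized weights, the expected fraction of the level $\alpha$ that it leaves unused is at most of order
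\[
\frac{\min\{M,\alpha^{-k}\}^{1-1/k}}{n\alpha}+\frac{M^{k-1}}{(n\alpha)^k}.
\]
For localized weights, including partitions and Gaussian kernels on regular designs in fixed dimension, no valid threshold improves on this rate, truncated at one. The constants depend on $k$ but not on $n$, $M$ or $\alpha$. For $M$ equally likely cells, the required sample size is therefore of order $M^{1-1/k}/\alpha$, whereas the original procedure with exact normalizers needs at least order $(M/\alpha)^k$. In this example, the exponent $1-1/k$ is also necessary for arbitrary prediction sets to match the length of the oracle threshold, and for non-integer $k$ no exponent below one suffices.
\end{abstract}

\section{Introduction}

Suppose that we observe i.i.d.\ pairs $(X_1,Y_1),\dots,(X_n,Y_n)\in\X\times\Y$ and want a set $\ch(X_{n+1})$ that contains the outcome at a new feature value. Split conformal prediction \citep{vovk,papa} thresholds a nonconformity score so that
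\[
\PP\{Y_{n+1}\notin\ch(X_{n+1})\}\le\alpha\qquad\text{for every distribution $P$.}
\]
It also wastes very little: for continuous scores, the left side is within $1/(n+1)$ of $\alpha$. However, the probability is an average over the features, and the corresponding pointwise statement is unattainable for continuous features \citep{vovk12,lw}.

\citet{lr} proposed an intermediate target. One draws a weight function at random, such as a kernel with a random center, and bounds the $k$th moment of the weighted miscoverage rate by $\alpha^k$. They showed that a single score threshold can achieve this in finite samples. Their procedure becomes conservative when the weights are narrow or $k$ is large, and they point out both difficulties.

In this work, we determine how much of this conservativeness is unavoidable. We give a procedure with the same type of guarantee and a lower bound that matches it for localized weights.

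\subsection{Notations}
We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$, and $\Leb$ denotes Lebesgue measure. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $k$ and on the parameter $\kappa$ introduced below.

\subsection{Problem setup}
We condition on the training data, so the score $s:\X\times\Y\to\mathbb R$ is fixed. Put $S=s(X,Y)$ and $S_i=s(X_i,Y_i)$. Let $P_f$ be a known distribution on nonnegative, jointly measurable functions on $\X$, and let $\gamma(f)>0$ be given normalizers. We call $w=f/\gamma(f)$ a \emph{weight} and write $\E_w$ for the average over $f\sim P_f$. The symbol $\E$ averages over the data with $w$ fixed. The normalization is \emph{exact} if $\E w(X)=1$ for every $w$. Throughout, $M,\kappa\ge1$ are known numbers such that
\begin{equation}\label{eq:W}
0\le w(x)\le M\quad\text{and}\quad \E_w[w(x)]\le\kappa\qquad\text{for all $x$.}
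\end{equation}
Condition \eqref{eq:W} does not involve the data distribution.

A \emph{threshold} is a possibly randomized function $\hat t\in[-\infty,\infty]$ of the $n$ calibration points. It yields the set $\ch(x)=\{y:s(x,y)\le\hat t\}$. Define
\[
p_t(w)=\E[w(X)\One{S>t}],\qquad R(t)=\E_w[p_t(w)^k].
\]
Thus $p_{\hat t}(w)$ is the weighted miscoverage rate given the data, denoted $\tilde\alpha_{\mathcal D}(f)$ by \citet{lr}. The \emph{$L^k$-coverage guarantee} is
\begin{equation}\label{eq:valid}
\E R(\hat t)\le\alpha^k .
\end{equation}
For a threshold satisfying \eqref{eq:valid}, we define its \emph{conservativeness} as the expected fraction of the level left unused:
\[
\Cons_P(\hat t)=1-\frac{\E[R(\hat t)^{1/k}]}{\alpha}\in[0,1].
\]
Except in Section~\ref{sec:ext}, $k\ge2$ is an integer.

\subsection{Overview of results and contributions}
Our results are stated in terms of
\begin{equation}\label{eq:rate}
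\eps=\eps_1+\eps_2,\qquad
\eps_1=\frac{\min\{M,\alpha^{-k}\}^{1-1/k}}{n\alpha},\qquad
\eps_2=\frac{M^{k-1}}{(n\alpha)^k}.
\end{equation}

\noindent\textbf{A distribution-free procedure with conservativeness $O(\eps)$.}
Under \eqref{eq:W} alone, our threshold satisfies \eqref{eq:valid} for every $P$ and every $n$ (Theorem~\ref{thm:valid}). If the score is continuous, the normalization is exact and $\alpha\le1/2$, its conservativeness is $O(\eps)$, without logarithmic factors. Theorem~\ref{thm:upper} proves this and also allows inexact normalizers.

\medskip
\noindent\textbf{A matching lower bound.}
For localized, exactly normalized weights, the residual score and $\alpha\le1/2$, every valid threshold has worst-case conservativeness at least of order $\min\{1,\eps\}$, even if $P_X$ is known (Theorem~\ref{thm:lower}). For fixed $\alpha$, the minimax rate is thus $\min\{1,\,1/n+M^{k-1}/n^k\}$. Once $n\ge M$, localization costs only a constant factor over the $1/n$ of split conformal prediction. Tight calibration remains possible for $M^{1-1/k}\ll n\ll M$, when most neighborhoods contain no calibration point.

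\medskip
\noindent\textbf{Arbitrary sets and non-integer orders.}
For $M$ equally likely cells and fixed $\alpha\le1/2$, no valid prediction set of any form can always match the length of the oracle threshold when $n=o(M^{1-1/k})$. For non-integer $k>1$, the same holds whenever $n\le M^{1-\delta}$ for a fixed $\delta>0$ (Theorem~\ref{thm:sets}).

\subsection{Related work}
The limits of distribution-free conditional coverage are studied by \citet{vovk12,lw,bcrt}, and relaxed targets are developed by \citet{guan,hb,gibbs}. Recent analyses of localized methods \citep{min,conrad} assume smoothness and many observations per neighborhood. \citet{isaev} give minimax bounds for the $L^p$ distance between conditional coverage and $1-\alpha$, and \citet{ag} study the limits of exact risk control within every group. These targets differ from \eqref{eq:valid}, which constrains one moment across neighborhoods.

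The closest procedures are those of \citet{lr}, the second-moment method of \citet{lbw} for repeated measurements, and the U-risk control of \citet{crc}. We borrow their device of writing a $k$th moment as a loss on $k$ hypothetical test points. The idea of recalibrating a nominal level on the augmented sample appears in \citet{guan}.

The exponents in \eqref{eq:rate} have counterparts in estimation. \citet{aost} show that R\'enyi entropy of integer order $k$ on $M$ symbols requires order $M^{1-1/k}$ samples, while non-integer orders above one require nearly $M$. Variances of order $1/n+M^{k-1}/n^k$ are familiar for higher-order U-statistics \citep{robins}. \citet{lb} find a transition at $M=n^2$ for distribution-free inference on a regression function. Our lower bounds use the moment-matching method of \citet{lns}, and one moment bound uses size biasing \citep{gr}.

An estimation bound does not by itself give our result. Subtracting a confidence margin from an estimate of $R(t)$, as in \citet{bates}, costs a standard deviation, which corresponds to conservativeness $\sqrt\eps$. We show that exact validity can be obtained at the order of the \emph{variance}, and that this is the best possible order.

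\section{Inferential target}

\subsection{Interpretation of conservativeness}
The gap $\alpha^k-\E R(\hat t)$ is a poor measure of quality. Under exact normalization, it vanishes for the rule that returns $\varnothing$ with probability $\alpha^k$ and $\Y$ otherwise. Conservativeness penalizes such rules. Put $y=R(\hat t)^{1/k}/\alpha$. Then \eqref{eq:valid} gives $\E y^2\le1$, and so
\begin{equation}\label{eq:mse}
\E(y-1)^2\le2\,\Cons_P(\hat t).
\end{equation}
Jensen's inequality also gives $\E R(\hat t)\ge\alpha^k(1-k\,\Cons_P(\hat t))$. Small conservativeness therefore means that the guarantee is nearly an equality, both on average and for the realized prediction set.

\subsection{Localized function classes}
We call exactly normalized weights \emph{localized} if, in addition to \eqref{eq:W}, there is a partition $\X_1,\dots,\X_m$ of $\X$ such that
\begin{equation}\label{eq:L}
P_X(\X_j)\le\frac\kappa M\quad\text{and}\quad\E_w[q_j(w)^k]\ge\frac1{\kappa M}\quad\text{for all $j$,}
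\end{equation}
where $q_j(w)=\E[w(X)\One{X\in\X_j}]$. This condition is used only for the lower bound.

\paragraph{Equal cells.}
Let $\X_1,\dots,\X_M$ each have probability $1/M$, and let $w=M\mathbf 1_{\X_j}$ with $j$ uniform. Then \eqref{eq:W} and \eqref{eq:L} hold with $\kappa=1$.

\paragraph{Kernels.}
Let $\X=[0,1]^d$, and let $f$ be a Gaussian kernel or ball indicator of bandwidth $h\le1$ with a random center. Suppose that $X$ and the center have densities bounded above and away from zero. Then $\E f(X)$ is of order $h^d$ uniformly in the center, so \eqref{eq:W} holds with $M$ of order $h^{-d}$. Partition $\X$ into cubes of side $1/\lceil\sqrt d/h\rceil$. The center falls in a given cube with probability of order $h^d$, and then $q_j(w)$ is bounded below. Hence \eqref{eq:L} holds, with $\kappa$ depending only on $d$, $k$ and the density bounds.

\subsection{The cost of existing procedures}
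Consider equal cells with exact normalizers. The procedure of \citet{lr} splits the data into $\lfloor n/k\rfloor$ groups of size $k$ and assigns an independent weight $w_i$ to group $i$. Its threshold is finite only if
\[
M^k\le\alpha^k\sum_i\ \prod_{j\in\text{group }i}w_i(X_j).
\]
Each product has mean one. By Markov's inequality, the output is $\Y$ with probability at least $1-n\alpha^k/(kM^k)$.

Alternatively, one can apply \citet[Proposition 8]{crc} to the loss $\E_w\prod_{j=1}^kw(X_j)\One{S_j>t}$, whose maximum is $M^{k-1}$. That method adds $M^{k-1}\{1-\binom nk/\binom{n+k}k\}\ge kM^{k-1}/(n+k)$ to the empirical risk. It therefore returns $\Y$ unless $n+k\ge kM^{k-1}/\alpha^k$.

In comparison, $\eps_1\le\eps_2^{1/k}$, so $\eps\to0$ exactly when $n\alpha/M^{1-1/k}\to\infty$. For $k=2$, the three sample sizes have orders $M^2/\alpha^2$, $M/\alpha^2$ and $\sqrt M/\alpha$.

\section{Inference with tight $L^k$-coverage control}

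\subsection{A threshold with a local correction}
Write $\beta=\alpha^k$ and $N=n+k$. A \emph{tuple} is a set of $k$ indices, and sums over $I$ range over tuples. For an index set $A$, define
\[
\omega_I=\binom Nk^{-1}\E_w\prod_{i\in I}w(X_i),\qquad
F(A)=\sum_{I\subset A}\omega_I,\qquad
\deg_i(A)=F(A)-F(A\setminus\{i\}).
\]
We call $\omega_I$ the mass of $I$. The quantity $F(\{i:S_i>t\})$ estimates $R(t)$.

We next bound the effect of $k$ unobserved points. For a nonnegative function $G$ of $w$, put
\[
\|G\|_*=\sup\{\E_w[gG]:0\le g\le M,\ \E_wg\le\kappa\}.
\]
This is $\min\{\kappa,M\}$ times the average of $G$ over its upper tail of probability $\min\{\kappa/M,1\}$. Let
\[
W_A=\sum_{i\in A}w(X_i),\qquad
\Delta(A)=\frac{k^2}{n^k}\,\big\|(W_A+kM)^{k-1}\big\|_* .
\]
Adding any $k$ points to $A$ increases $F(A)$ by at most $\Delta(A)$; see \eqref{eq:deg} below.

The usual conformal correction would subtract $\Delta$ from the level. For equal cells, $\Delta$ is determined by the fullest cell, whose count diverges when $n=M\to\infty$. We avoid this loss by randomizing the level over a short window. It then suffices to subtract an \emph{average} influence, taken over the tuples in that window. The worst-case influence enters only through its square.

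\begin{algorithm}[ht]
\caption{$L^k$-coverage with a local correction}\label{alg}
\KwIn{Calibration data, score $s$, weight distribution, $M$, $\kappa$, $k$, $\alpha$, and a width $\sigma\in(0,\beta/4]$.}
\smallskip
\textbf{Step 1:} Sort the scores as $S_{(1)}\ge\dots\ge S_{(n)}$, breaking ties with independent uniform variables. Put $S_{(n+1)}=-\infty$. For $0\le j\le n$, let $A_j$ contain the first $j$ indices in this order.

\smallskip
\textbf{Step 2:} Let $A_+$ be the largest $A_j$ with $F(A_j)\le\beta+2\sigma$. Let $A_-$ be the largest $A_j$ with $F(A_j)\le\beta-3\sigma$.

\smallskip
\textbf{Step 3:} If $\Delta(A_+)>\sigma/8$, set $\hat t=\infty$ and stop.

\smallskip
\textbf{Step 4:} Compute
\[
Q=\sum_{i\in A_+}\deg_i(A_+)\{\deg_i(A_+)-\deg_i(A_-)\},\qquad D=\frac{Q+2\Delta(A_+)^2}{\sigma}.
\]

\textbf{Step 5:} Draw $\xi\sim\mathrm{Unif}[-\frac12,\frac12]$. Set $\hat t=S_{(j+1)}$ for the largest $j$ with $F(A_j)\le\beta-D+\sigma\xi$.

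\smallskip
\KwOut{$\ch(x)=\{y:s(x,y)\le\hat t\}$.}
\end{algorithm}

\subsection{Theoretical guarantees}

\begin{theorem}\label{thm:valid}
Let $k\ge2$ be an integer, let $\alpha\in(0,1)$, and assume \eqref{eq:W}. For every $n\ge1$, every $\sigma\in(0,\beta/4]$ and every distribution $P$, Algorithm~\ref{alg} satisfies $\E R(\hat t)\le\alpha^k$.
\end{theorem}

\begin{theorem}\label{thm:upper}
In the setting of Theorem~\ref{thm:valid}, take $\sigma=\beta\min\{\sqrt\eps,1/4\}$. Suppose that $S$ has no atoms and that
\begin{equation}\label{eq:norm}
\E w(X)\le\kappa\ \text{ for every $w$},\qquad \E_w[(\E w(X))^k]\ge2\alpha^k .
\end{equation}
Then $\Cons_P(\hat t)\le C\eps$, where $C$ depends only on $k$ and $\kappa$.
\end{theorem}

All proofs are in Appendix~\ref{app}.

\begin{remark}[Normalizers]
Condition \eqref{eq:norm} holds under exact normalization when $\alpha\le1/2$. As in \citet{lr}, the guarantee refers to the normalizers supplied to the procedure. Their training-based normalizers produce bounded weights, so Theorem~\ref{thm:valid} applies to them. Exact normalizers depend only on $P_X$, and our sample size $n$ does not include the cost of learning them.
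\end{remark}

\begin{remark}[Access to $P_f$]
Lee and Ren only need samples from $P_f$, whereas we integrate against it. The tuples need not be enumerated: for each $w$, the sum defining $F(A)$ is an elementary symmetric polynomial and takes $O(k|A|)$ operations. Their threshold depends, through $\gamma(f)$, on the function at which miscoverage is evaluated. The thresholds in this paper do not.
\end{remark}

\subsection{A matching lower bound}
Let $s(x,y)=|y-\hat\mu(x)|$ for a fixed function $\hat\mu$. Fix $P_X$ and the partition in \eqref{eq:L}. For $\theta\in[0,3/4]^m$, let $P_\theta$ be the distribution with $X\sim P_X$, $Y=\hat\mu(X)+S$ and
\begin{equation}\label{eq:family}
S\mid X=x\ \sim\ (1-\theta_j)\,\mathrm{Unif}[0,1]+\theta_j\,\mathrm{Unif}[1,4]\qquad\text{for }x\in\X_j .
\end{equation}

\begin{theorem}\label{thm:lower}
Let $k\ge2$ be an integer and $\alpha\in(0,1/2]$. Suppose that the weights are exactly normalized and satisfy \eqref{eq:W} and \eqref{eq:L}. Every threshold that satisfies \eqref{eq:valid} under all $P_\theta$ obeys
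\[
\sup_\theta\Cons_{P_\theta}(\hat t)\ge c\min\{1,\eps\},
\]
where $c>0$ depends only on $k$ and $\kappa$. The threshold may be randomized and may depend on $P_X$.
\end{theorem}

Each $P_\theta$ satisfies the assumptions of Theorem~\ref{thm:upper}. Thus, for localized weights, the minimax conservativeness over continuous score distributions is of order $\min\{1,\eps\}$, uniformly in $n$, $M$ and $\alpha\le1/2$.

The two terms have different sources. The term $\eps_1$ arises because miscoverage can concentrate on a small region that few observations reach. The term $\eps_2$ arises because a cell with fewer than $k$ observations cannot distinguish two laws of $\theta_j$ whose first $k-1$ moments agree.

\subsection{Extension}\label{sec:ext}
The sample size requirement persists for prediction sets of arbitrary form. Take $M$ equal cells, $\hat\mu=0$ and $\Y=[0,4]$, and restrict \eqref{eq:family} to $\Theta=[1/2,3/4]^M$. For a general procedure $\ch$, the $L^k$-coverage guarantee reads
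\begin{equation}\label{eq:validsets}
\E\bigg[\frac1M\sum_{j=1}^M\PP\{Y_{n+1}\notin\ch(X_{n+1})\mid X_{n+1}\in\X_j,\ \ch\}^k\bigg]\le\alpha^k .
\end{equation}
Let $t^*(\theta)$ solve $R(t)=\alpha^k$. It is the length of the oracle interval $[0,t^*(\theta)]$.

\begin{theorem}\label{thm:sets}
Fix $\alpha\in(0,1/2]$ and a real number $k>1$. Put $r=k$ if $k$ is an integer, and otherwise fix any integer $r\ge2$. Suppose that $M\to\infty$ and $n=o(M^{1-1/r})$. Any possibly randomized procedures satisfying \eqref{eq:validsets} for all $\theta\in\Theta$ obey
\[
\liminf_{M\to\infty}\ \sup_{\theta\in\Theta}\big\{\E_{P_\theta}\Leb(\ch(X_{n+1}))-t^*(\theta)\big\}>0 .
\]
Conversely, if $k$ is an integer and $n/M^{1-1/k}\to\infty$, this supremum has limit superior at most zero for Algorithm~\ref{alg} with $\sigma$ as in Theorem~\ref{thm:upper}.
\end{theorem}

For example, when $n$ is of order $M^{3/4}$, $L^2$-coverage is attainable at its oracle length on this family. The weaker $L^{3/2}$-coverage is not attainable at its own oracle length.

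\section{Discussion}
For localized weights and integer $k\ge2$, we have determined the order of the conservativeness that a single threshold must incur to guarantee $L^k$-coverage. With exact normalization and fixed $\alpha$, a calibration sample that is sublinear in the number of neighborhoods suffices for every fixed integer order.

We have not optimized the constants or their dependence on $k$, and we have not evaluated the procedure numerically. For non-integer $k$, we have proved only a lower bound. It also remains to find the sharp rate when $P_f$ is accessible only through a limited number of samples.

\appendix
\section{Proof of Theorems}\label{app}

\subsection{Preliminaries}
Add $k$ hypothetical i.i.d.\ observations, indexed by $I_0=\{n+1,\dots,N\}$. Let $Z_i$ consist of $(X_i,S_i)$ and its tie-breaking variable, and order $[N]$ by decreasing score. A \emph{segment} of $[N]$ or of $[n]$ is an initial segment in this order. For a tuple $I\subset[N]$, let $T_I$ be the shortest segment of $[N]$ containing $I$, and put $S_I=\min_{i\in I}S_i$ and $H_I=\binom Nk\omega_I$. Fubini's theorem gives
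\begin{equation}\label{eq:ghost}
R(t)=\E[H_I\One{S_I>t}].
\end{equation}
The functions $F$, $\deg_i$ and $\Delta$ are nondecreasing under inclusion.

\paragraph{Influence of a tuple.}
Suppose that $|\bar A\setminus A|\le k$. Then $W_{\bar A}\le W_A+kM$. The elementary symmetric polynomial of degree $k-1$ in $(w(X_j))_{j\in\bar A}$ is at most $W_{\bar A}^{k-1}/(k-1)!$, and $\binom Nk\ge n^k/k!$. Hence, by \eqref{eq:W},
\begin{equation}\label{eq:deg}
\deg_i(\bar A)\le\frac k{n^k}\,\E_w\big[w(X_i)(W_A+kM)^{k-1}\big]\le\frac{\Delta(A)}k\qquad\text{for every $i$.}
\end{equation}
In particular, the tuples in $\bar A$ that meet a given tuple have total mass at most $\Delta(A)$.

\paragraph{Size of the correction.}
Suppose that the algorithm passes Step 3, and write $\Delta=\Delta(A_+)\le\sigma/8$. Exchanging sums gives
\begin{equation}\label{eq:Q}
Q=\sum_{I\subset A_+,\ I\not\subset A_-}\omega_I\sum_{i\in I}\deg_i(A_+)\le\Delta\{F(A_+)-F(A_-)\}.
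\end{equation}
If $A_-\ne A_+$, adding the next index to $A_-$ raises $F$ by at most $\Delta$ and takes it above $\beta-3\sigma$. So $F(A_+)-F(A_-)\le5\sigma+\Delta$ in all cases. It follows that
\begin{equation}\label{eq:D}
0\le D\le(5\sigma\Delta+3\Delta^2)/\sigma\le\sigma .
\end{equation}
The level in Step 5 is therefore positive, and $\hat t$ is well defined.

\paragraph{The randomized level.}
Let $\phi(u)=\PP\{\sigma\xi\ge u\}$. This function is nonincreasing and $1/\sigma$-Lipschitz. It equals one for $u\le-\sigma/2$ and zero for $u\ge\sigma/2$. Suppose again that the algorithm passes Step 3. The set $T_{I_0}\setminus I_0$ is a segment of $[n]$, and $S_{I_0}>\hat t$ implies $F(T_{I_0}\setminus I_0)\le\beta-D+\sigma\xi$. The converse holds when the scores are distinct. Thus
\begin{equation}\label{eq:accept}
\PP\{S_{I_0}>\hat t\mid Z_1,\dots,Z_N\}\le\phi\big(F(T_{I_0}\setminus I_0)-\beta+D\big),
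\end{equation}
with equality when the scores are distinct.

Finally, for every segment $T$ of $[N]$,
\begin{equation}\label{eq:riemann}
\sum_{I\subset T}\omega_I\phi(F(T_I)-a)\le\int_0^{F(T)}\phi(u-a)\,du\le\sum_{I\subset T}\omega_I\phi(F(T_I\setminus I)-a).
\end{equation}
To see this, group the tuples by their last index in the ordering. The mass of a group is the increment of $F$ at that index. The first sum is then a lower Riemann sum, and the last is at least an upper Riemann sum. For $a\ge\sigma/2$, the integral is at most $a$, with equality if $F(T)\ge a+\sigma/2$.

\subsection{Proof of Theorem~\ref{thm:valid}}
Put $J_I=F(T_I)-F(T_I\setminus I)$, the mass of the tuples in $T_I$ that meet $I$. Define
\[
\Psi(a)=\sum_{I\subset[N]}\omega_I\,\phi(F(T_I\setminus I)-a)\One{J_I\le\sigma},\qquad
\tilde a=\max\{a\le\beta:\Psi(a)\le\beta\}.
\]
The maximum exists because $\Psi$ is continuous and vanishes for $a\le-\sigma/2$. The oracle level $\tilde a$ is a symmetric function of $Z_1,\dots,Z_N$.

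Suppose that the algorithm passes Step 3. Put $a=\beta-D\in[\beta-\sigma,\beta]$, $\bar A=A_+\cup I_0$ and $\Delta=\Delta(A_+)$. We claim that $\Psi(a)\le\beta$, so that $a\le\tilde a$.

Call $I$ \emph{relevant} if $a-\sigma/2<F(T_I)<a+3\sigma/2$. If $J_I\le\sigma$, the difference $\phi(F(T_I\setminus I)-a)-\phi(F(T_I)-a)$ is at most $J_I/\sigma$, and it vanishes unless $I$ is relevant. By \eqref{eq:riemann},
\begin{equation}\label{eq:psi}
\Psi(a)\le a+\frac1\sigma\sum_{I\text{ relevant}}\omega_IJ_I .
\end{equation}
For relevant $I$, the segment $T_I\cap[n]$ has $F$-value at most $\beta+2\sigma$. Hence $T_I\subset\bar A$, and \eqref{eq:deg} gives
\[
F(T_I\cap[n])\ge F(T_I)-\Delta>\beta-3\sigma .
\]
Consequently a relevant tuple $I\subset[n]$ satisfies $I\subset A_+$ and $I\not\subset A_-$.

The sum in \eqref{eq:psi} is at most the sum of $\omega_I\omega_{I'}$ over intersecting tuples $I,I'\subset\bar A$ with $I$ relevant. By \eqref{eq:deg}, the pairs in which $I$ meets $I_0$ contribute at most $\Delta^2$, as do those in which $I'$ meets $I_0$. By \eqref{eq:Q}, the remaining pairs contribute at most $Q$. Thus $\Psi(a)\le a+(Q+2\Delta^2)/\sigma=\beta$, as claimed.

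If the right side of \eqref{eq:accept} is positive, then $T_{I_0}\setminus I_0\subset A_+$, and so $J_{I_0}\le\Delta\le\sigma$. Therefore
\[
\PP\{S_{I_0}>\hat t\mid Z_1,\dots,Z_N\}\le\phi(F(T_{I_0}\setminus I_0)-\tilde a)\One{J_{I_0}\le\sigma}.
\]
This also holds when the algorithm stops at Step 3, since the left side is then zero. The threshold is independent of the hypothetical observations. By \eqref{eq:ghost} and exchangeability,
\[
\E R(\hat t)\le\binom Nk\E\big[\omega_{I_0}\phi(F(T_{I_0}\setminus I_0)-\tilde a)\One{J_{I_0}\le\sigma}\big]=\E\Psi(\tilde a)\le\beta .
\]
This proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}
Since $\Cons_P\le1$, we may assume $\eps\le1/16$. Put
\[
V=\beta\eps=\frac{\min\{1,M\beta\}^{1-1/k}}n+\frac{M^{k-1}}{n^k}.
\]
Then $\sigma^2=\beta V$ and $V\le\sigma\le\beta/4$. The function $R$ is continuous, so by \eqref{eq:norm} there is $t_0\in[-\infty,\infty)$ with $R(t_0)=2\beta$. Define
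\begin{gather*}
T=\{i\in[N]:S_i>t_0\},\qquad K_I=\sum_{i\in I}\deg_i(T\cup I),\\
U(t)=F(\{i\in[N]:S_i>t\}),\qquad U^I(t)=F(\{i\in[N]\setminus I:S_i>t\}).
\end{gather*}
The process $U^I$ is independent of $Z_I=(Z_i)_{i\in I}$. Below, $\|\cdot\|_q$ is the $L^q$-norm over the data.

\begin{lemma}\label{lem:mom}
For every tuple $I$ and every $t\ge t_0$:
\begin{enumerate}
\item[(a)] $\E[K_I^4\mid Z_I]\lesssim V^4$;
\item[(b)] $\E\Delta(T)^4\lesssim\beta V^3$;
\item[(c)] $\|U(t)-R(t)\|_4+\|U^I(t)-R(t)\|_4\lesssim\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
The functional $\|\cdot\|_*$ is monotone and sublinear. H\"older's inequality gives
\begin{equation}\label{eq:holder}
\|G\|_*\le\kappa\sup G,\qquad \|G\|_*\le\kappa\,(M\,\E_wG^q)^{1/q}\quad(q\ge1).
\end{equation}
Write $p=p_{t_0}(w)$, so that $p\le\kappa$ and $\E_wp^k=2\beta$. Applying \eqref{eq:holder} with $q=k/(k-1)$ gives $\|p^{k-1}\|_*\lesssim\min\{1,M\beta\}^{1-1/k}$. Since $N\le(k+1)n$,
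\begin{equation}\label{eq:V}
n^{-k}\|(Np+M)^{k-1}\|_*\lesssim V .
\end{equation}

For fixed $w$, the variable $W_T/M$ is a sum of independent variables in $[0,1]$, with mean $\lambda=Np/M$. For $z\ge e^2\lambda+k$, the Chernoff bound gives
\[
\PP\{W_T/M\ge z\}\le(e\lambda/z)^z\le\min\{1,(e\lambda)^k\}\,e^{k-z}.
\]
Thus $\Gamma=(W_T/M-e^2\lambda-k)_+$ satisfies
\begin{equation}\label{eq:gamma}
\E\Gamma^{4(k-1)}\lesssim\min\{1,\lambda^k\},\qquad
(W_T+kM)^{k-1}\lesssim(Np+M)^{k-1}+(M\Gamma)^{k-1}.
\end{equation}

(a) By \eqref{eq:gamma}, $\|(W_{T\setminus I}+kM)^{k-1}\|_4\lesssim(Np+M)^{k-1}$, and $W_{T\setminus I}$ is independent of $Z_I$. Apply the first inequality of \eqref{eq:deg} with $A=T\setminus I$ and $\bar A=T\cup I$. Minkowski's integral inequality and \eqref{eq:V} then give
\[
\E[K_I^4\mid Z_I]^{1/4}\lesssim n^{-k}\sum_{i\in I}\E_w[w(X_i)(Np+M)^{k-1}]\lesssim V .
\]

(b) Combine \eqref{eq:V}, \eqref{eq:gamma} and \eqref{eq:holder} with $q=4$. Since $\E_w\lambda^k=2\beta(N/M)^k$,
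\[
\E\Delta(T)^4\lesssim V^4+\Big(\frac{M^{k-1}}{n^k}\Big)^4M\,\E_w\lambda^k
\lesssim V^4+\beta\Big(\frac{M^{k-1}}{n^k}\Big)^3\lesssim\beta V^3 .
\]

(c) Put $\delta=U(t)-R(t)$, $\delta'=U^I(t)-R(t)$ and $L=H_I\One{S_I>t}$. Then $\delta'\le\delta\le\delta'+K_I$ and $\E L=R(t)\le2\beta$. Exchangeability and independence give, respectively,
\[
\E[U(t)\delta^3]=\E[L\delta^3]\le\E[L(\delta'+K_I)^3],\qquad
R(t)\,\E\delta^3\ge R(t)\,\E(\delta')^3=\E[L(\delta')^3].
\]
Subtract these, and use $(u+v)^3-u^3\le6v(u^2+v^2)$ for $v\ge0$. By (a) and the Cauchy--Schwarz inequality conditional on $Z_I$,
\[
\E\delta^4\le6\,\E\big[LK_I\{(\delta')^2+K_I^2\}\big]\lesssim\beta\big(V\|\delta'\|_4^2+V^3\big).
\]
Also $\|\delta'-\delta\|_4\lesssim V\le\sigma$. Hence $\|\delta\|_4^4\lesssim\sigma^2(\|\delta\|_4^2+\sigma^2)$. As $\delta$ is bounded, both estimates follow.
\end{proof}

\paragraph{Step 1: a symmetric bound on the correction.}
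Let
\[
\G=\{F(T)>\beta+3\sigma,\ \Delta(T)\le\sigma/8\}.
\]
We have $F(T)=U(t_0)$ and $\beta+3\sigma\le7\beta/4$. Lemma~\ref{lem:mom} and Markov's inequality give
\begin{equation}\label{eq:good}
\PP(\G^c)\lesssim\sigma^4/\beta^4+\beta V^3/\sigma^4\lesssim\eps .
\end{equation}
On $\G$, we have $F(T\cap[n])\ge F(T)-\Delta(T)>\beta+2\sigma$. Hence $A_+\subset T$, and the algorithm passes Step 3. If $I\subset A_+$ and $I\not\subset A_-$, then $\beta-3\sigma<F(T_I\cap[n])\le\beta+2\sigma$. Since $T_I\subset T$, this implies $|F(T_I)-\beta|\le3\sigma$. By \eqref{eq:Q} and \eqref{eq:D}, we therefore have $D\le D^*$ on $\G$, where
\[
Q^*=\sum_{I\subset T}\omega_IK_I\One{|F(T_I)-\beta|\le3\sigma},\qquad
D^*=\min\Big\{\sigma,\ \frac{Q^*+2\Delta(T)^2}\sigma\Big\}.
\]
Both $\G$ and $D^*$ are symmetric in $Z_1,\dots,Z_N$.

\paragraph{Step 2: the correction has mean $O(V)$.}
Fix a tuple $I$, and condition on $Z_I$ with $S_I=t>t_0$. Almost surely, $U^I(t)\le F(T_I)\le U^I(t)+K_I$. So the event $|F(T_I)-\beta|\le3\sigma$ implies
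\[
|R(t)-\beta|\le3\sigma+K_I+|U^I(t)-R(t)| .
\]
By Lemma~\ref{lem:mom}, its conditional probability is $\lesssim\min\{1,\sigma^4/(R(t)-\beta)^4\}$. The Cauchy--Schwarz inequality gives
\[
\E\big[K_I\One{|F(T_I)-\beta|\le3\sigma}\mid Z_I\big]\lesssim V\min\{1,\sigma^2/(R(t)-\beta)^2\}.
\]
By \eqref{eq:ghost}, the measure $\E[H_I\One{S_I\in\cdot}]$ has the continuous tail function $R$. Its image under $R$ is therefore Lebesgue measure on $[0,R(-\infty)]$. It follows that
\[
\E Q^*\lesssim V\int_0^{2\beta}\min\{1,\sigma^2/(u-\beta)^2\}\,du\lesssim V\sigma .
\]
Lemma~\ref{lem:mom}(b) gives $\E\Delta(T)^2\lesssim(\beta V^3)^{1/2}=V\sigma$. Hence $\E D^*\lesssim V$.

\paragraph{Step 3: the mean of the realized risk.}
Let $\zeta=\min\{R(\hat t)/\beta,2\}=R(\max\{\hat t,t_0\})/\beta$. We use, in order, \eqref{eq:ghost} with equality in \eqref{eq:accept}, exchangeability, and \eqref{eq:riemann}:
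\begin{align*}
\beta\,\E\zeta&\ge\E\big[\mathbf 1_\G H_{I_0}\One{I_0\subset T}\,\phi(F(T_{I_0}\setminus I_0)-\beta+D^*)\big]\\
&=\E\Big[\mathbf 1_\G\sum_{I\subset T}\omega_I\,\phi(F(T_I\setminus I)-\beta+D^*)\Big]
\ \ge\ \E[\mathbf 1_\G(\beta-D^*)] .
\end{align*}
By \eqref{eq:good} and Step 2, $1-\E\zeta\lesssim\eps$.

\paragraph{Step 4: its fluctuations.}
On $\G$, we have $\hat t\le t$ exactly when $U^{I_0}(t)\le\beta-D+\sigma\xi$, and this level is within $2\sigma$ of $\beta$. For $u\in(0,1)$, choose $t_\pm>t_0$ with $R(t_\pm)=(1\pm u)\beta$. If $\zeta>1+u$, then $\hat t<t_+$. If $\zeta<1-u$, then $\hat t>t_-$. On $\G$, either case forces
\[
u\beta\le2\sigma+|U^{I_0}(t_\pm)-R(t_\pm)|
\]
for the corresponding sign. Lemma~\ref{lem:mom}(c) and \eqref{eq:good} give
\[
\PP\{|\zeta-1|>u\}\lesssim\eps+\min\{1,\eps^2/u^4\}.
\]
Integrating against $2u\,du$ over $(0,1)$ yields $\E(\zeta-1)^2\lesssim\eps$.

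Finally, $z^{1/k}\ge1+(z-1)/k-(z-1)^2$ for $z\ge0$. Indeed, the integral form of Taylor's remainder shows that $\{1+(z-1)/k-z^{1/k}\}/(z-1)^2$ is decreasing, and its value at zero is $1-1/k$. Therefore
\[
\Cons_P(\hat t)\le1-\E\zeta^{1/k}\le(1-\E\zeta)/k+\E(\zeta-1)^2\lesssim\eps ,
\]
which completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Put $\rho(\theta)=\{\E_w(\sum_jq_j(w)\theta_j)^k\}^{1/k}$. Under $P_\theta$,
\begin{equation}\label{eq:linear}
R(t)^{1/k}=\rho(\theta)(4-t)/3\qquad\text{for }1\le t\le4 .
\end{equation}

\begin{lemma}\label{lem:test}
Let $\Pi_0,\Pi_1$ be priors on $\{\theta:\rho(\theta)\ge\alpha\}$ whose induced laws of the calibration data are within total variation distance $1/4$. Suppose that, for some $b>0$ and $\eta\in(0,1]$,
\[
\Pi_0\{\rho\le b\}\ge7/8,\qquad\Pi_1\{\rho\ge(1+\eta)b\}\ge7/8 .
\]
Then every threshold valid under all $P_\theta$ has $\sup_\theta\Cons_{P_\theta}(\hat t)\ge\eta^2/72$.
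\end{lemma}

\begin{proof}
Let $y=R(\hat t)^{1/k}/\alpha$, and let $u$ be $(4-\hat t)/3$ clipped to $[0,1]$. If $\hat t\ge1$, then $y=u\rho/\alpha$. Otherwise $y\ge u\rho/\alpha\ge1$. In both cases $|y-1|\ge|u\rho/\alpha-1|$.

The event $\mathcal E=\{ub/\alpha\le1-\eta/3\}$ is determined by $\hat t$. We have $|y-1|\ge\eta/3$ on $\mathcal E\cap\{\rho\le b\}$. The same holds on $\mathcal E^c\cap\{\rho\ge(1+\eta)b\}$, because $(1+\eta)(1-\eta/3)\ge1+\eta/3$. The probabilities of these two events, under $\Pi_0$ and $\Pi_1$ respectively, sum to at least $1-1/4-2/8=1/2$. So $\E_{P_\theta}(y-1)^2\ge\eta^2/36$ for some $\theta$, and \eqref{eq:mse} applies.
\end{proof}

By Pinsker's inequality, the total variation condition holds if the Kullback--Leibler divergence is at most $1/8$. Exact normalization, \eqref{eq:W} and \eqref{eq:L} give $\sum_jq_j=1$, $\E_wq_j\le\kappa^2/M$ and $m\ge M/\kappa$. Put
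\[
\ell=\min\{m,\lceil2^k\kappa M\beta\rceil\}\asymp\max\{1,M\beta\},\qquad
\tau=\min\{1/2,(\kappa M\beta)^{1/k}\}.
\]
If $\theta_j\ge\tau$ for all $j\le\ell$, then $\rho(\theta)\ge\alpha$. Indeed, \eqref{eq:L} gives $\rho^k\ge\tau^k\ell/(\kappa M)$. This is at least $\beta$ unless $\tau=1/2$ and $\ell=m$, and in that case $\rho\ge1/2\ge\alpha$. In both constructions below, $\theta_j=0$ for $j>\ell$.

\paragraph{The term $\eps_1$.}
Take point priors with $\theta_j=\tau$ and $\theta_j=(1+\eta)\tau$, respectively, for all $j\le\ell$, where $\eta\le1/2$. The two values of $\rho$ have ratio $1+\eta$. Bounding the Bernoulli divergence by the $\chi^2$-divergence, the divergence between the data laws is at most
\[
n\cdot\frac{\kappa\ell}M\cdot\frac{(\eta\tau)^2}{\tau(1-\tau)}
\lesssim\frac{n\eta^2}M\max\{1,M\beta\}\min\{1,M\beta\}^{1/k}=\frac{\eta^2}{\eps_1}.
\]
Choose $\eta^2$ to be a small multiple of $\min\{1,\eps_1\}$. Lemma~\ref{lem:test} gives a lower bound of this order.

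\paragraph{The term $\eps_2$.}
Let $C_0\ge1$ be a large constant depending on $k$ and $\kappa$. If $M\beta\le C_0$, then $\min\{1,\eps_2\}\le\eps_2^{1/k}\le C_0\eps_1$. If $M\beta>C_0$ and $M/n\le C_0$, then $\eps_2=(M/n)^{k-1}\eps_1\le C_0^{k-1}\eps_1$. The first construction suffices in these cases, so assume
\begin{equation}\label{eq:regime}
\min\{M\beta,\ M/n\}>C_0 .
\end{equation}

Give the point $1/2+i/(4k)$ mass $2^{1-k}\binom ki$, for $0\le i\le k$. Let $\nu_0$ and $\nu_1$ be the parts with $k-i$ odd and even, respectively. Both are probability measures on $[1/2,3/4]$, and integration against $\nu_1-\nu_0$ is a multiple of a $k$th finite difference. Their moments of order below $k$ therefore agree, while their $k$th moments differ by $g=2^{1-k}k!(4k)^{-k}$. For $\eta\in[0,1]$, put
\[
\pi_\eta=\tfrac{1-\eta}2\,\nu_0+\tfrac{1+\eta}2\,\nu_1 .
\]
Let $\theta_1,\dots,\theta_\ell$ be i.i.d.\ from $\pi_0$ under $\Pi_0$, and from $\pi_\eta$ under $\Pi_1$.

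Condition on the features, whose law is the same under both priors. The scores in different cells are then independent. In a cell with fewer than $k$ observations, the likelihood is a polynomial in $\theta_j$ of degree below $k$, so the two score laws agree. Any other cell with $j\le\ell$ contributes divergence at most $\chi^2(\pi_\eta\|\pi_0)=\eta^2$, by data processing. The expected number of these cells is at most $\ell(n\kappa/M)^k\lesssim1/\eps_2$. The total divergence is thus at most $1/8$ when $\eta^2=c_1\min\{1,\eps_2\}$, for a small $c_1>0$ that does not depend on $C_0$.

Now expand $\rho^k$ as a polynomial in $\theta$. Only the pure powers $\theta_j^k$ have different means under the two priors. Hence
\[
\E_{\Pi_1}\rho^k-\E_{\Pi_0}\rho^k=\frac{\eta g}2\sum_{j\le\ell}\E_wq_j^k\ \ge\ \delta:=\frac{\eta g\ell}{2\kappa M}.
\]
Changing one coordinate $\theta_j$ changes $\rho^k$ by at most $k\E_wq_j\le k\kappa^2/M$. The Efron--Stein inequality gives $\mathrm{Var}(\rho^k)\lesssim\ell/M^2$ under either prior. By \eqref{eq:regime},
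\[
\frac{\mathrm{Var}(\rho^k)}{\delta^2}\lesssim\frac1{\eta^2\ell}\lesssim\frac1{\min\{M\beta,(M/n)^k\}}\le\frac1{C_0}.
\]
Put $b^k=\E_{\Pi_0}\rho^k+\delta/3$. For large enough $C_0$, Chebyshev's inequality gives
\[
\Pi_0\{\rho\le b\}\ge7/8,\qquad\Pi_1\{\rho^k\ge b^k+\delta/3\}\ge7/8 .
\]
Since $\rho^k\le\sum_{j\le\ell}\E_wq_j\le\kappa^2\ell/M$, we have $\delta/b^k\gtrsim\eta$. Lemma~\ref{lem:test} therefore applies with a constant multiple of $\eta$, and gives a lower bound of order $\min\{1,\eps_2\}$. The two bounds together prove the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:sets}}
Here $\rho(\theta)^k=M^{-1}\sum_j\theta_j^k$ and $\rho\ge1/2\ge\alpha$. Formula \eqref{eq:linear} holds for real $k$, so $t^*(\theta)=4-3\alpha/\rho(\theta)$.

Construct $\nu_0,\nu_1$ as above, with $r$ in place of $k$. Their moments of order below $r$ agree. The $r$th derivative of $z^k$ does not vanish on $[1/2,3/4]$, so their $k$th moments differ. After relabeling, write these moments as $\mu_0^k<\mu_1^k$. Consider the priors $\nu_0^{\otimes M}$ and $\nu_1^{\otimes M}$, and let $\E_0,\E_1$ denote the corresponding joint expectations. Given the features, the two data laws agree unless some cell contains at least $r$ observations. Their total variation distance is therefore at most $M(n/M)^r=o(1)$.

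Let $J$ be the cell of $X_{n+1}$, and put
\[
u_j=\tfrac13\,\E\big[4-\Leb(\ch(X_{n+1}))\mid J=j,\ \ch\big]\in[0,4/3].
\]
This depends only on $\ch$ and the fixed distribution $P_X$. In cell $j$, the conditional density of $Y$ is at least $\theta_j/3$ throughout $[0,4]$. The miscoverage in that cell is thus at least $\theta_ju_j$, and \eqref{eq:validsets} gives $\E_1(\theta_Ju_J)^k\le\alpha^k$.

Let $\mathcal U$ be the event that cell $J$ contains no calibration point, so that $\PP(\mathcal U^c)\le n/M$. On $\mathcal U$, the conditional law of $\theta_J$ given the data, $\ch$ and $J$ is its prior. Hence $\mu_1^k\,\E_1[u_J^k\mathbf 1_{\mathcal U}]\le\alpha^k$. Jensen's inequality and the total variation bound give
\[
\E_0u_J\le\E_1u_J+o(1)\le\alpha/\mu_1+o(1).
\]
By the law of large numbers and bounded convergence, $\E_0t^*(\theta)\to4-3\alpha/\mu_0$. Therefore
\[
\E_0\big[\Leb(\ch(X_{n+1}))-t^*(\theta)\big]\ge3\alpha\,(1/\mu_0-1/\mu_1)-o(1),
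\]
which proves the first claim.

For the converse, let $y=R(\hat t)^{1/k}/\alpha$. By \eqref{eq:linear}, the excess length is at most
\[
(\min\{\hat t,4\}-t^*)_+=(3\alpha/\rho)(1-y)_+\le6\alpha\,|1-y| .
\]
By \eqref{eq:mse} and Theorem~\ref{thm:upper}, its expectation is $\lesssim\sqrt\eps$ uniformly in $\theta$. This tends to zero when $n/M^{1-1/k}\to\infty$.\qed

\end{document}
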